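\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\PSF}{PS\textsuperscript{2}F}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}

\title{Rejoining the Copilot: Predictive Filtering Without Enforced Decrease for Nondegenerate Plants with Quadratic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictive safety--stability filter corrects arbitrary commands so that a constrained system stays safe and converges. Existing analyses force a model predictive control (MPC) cost to fall by $(1-a)$ times the stage cost, so the relaxation parameter $a$ must eventually stay below a constant smaller than one. This paper shows that the filter \PSF{} of Yan et al.\ can be stable without that decrease. Assume standard terminal ingredients, quadratic costs, Lipschitz dynamics satisfying two nondegeneracy inequalities, and a regular nominal problem. Then the unchanged filter is exponentially stable on its entire feasible set for every $a<1+\delta$, with some $\delta>0$, although the MPC value may rise. The result covers convexly constrained linear systems with a nonsingular state matrix and an input matrix of full column rank. For nonlinear systems, a small hysteresis in the MPC layer can replace regularity of the nominal problem. For the linear systems above, with the origin interior to the input set, we show that $\delta$ has the correct order when any admissible state is reachable in one step. We also obtain the exact local threshold for single-input Riccati designs, and the exact level of $a$ below which exploration may recur forever. Finally, under the original assumptions alone, we characterise the parameter schedules that guarantee convergence, or asymptotic stability, for every plant.
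\end{abstract}

\noindent\textbf{Keywords:} Predictive safety--stability filter; Model predictive control; Exponential stability; Mode scheduling; Learning-based control

\section{Introduction}

Commands issued by learned policies or human operators rarely come with a certificate. A safety filter supplies one by checking each command and replacing it when necessary. Control barrier functions perform this check with an explicit invariant set~\cite{ames}. Predictive safety filters perform it by searching for a backup trajectory~\cite{wabersich}. Neither check, on its own, prevents the state from wandering inside the constraints forever.

Convergence is usually obtained by also constraining a model predictive control (MPC) cost to decrease. Soloperto et al.~\cite{soloperto} use such a constraint for active learning. Didier et al.~\cite{didier} prove robust asymptotic stability of a predictive filter that enforces a decrease of $(1-a)$ times a stage cost, with $a<1$. Milios et al.~\cite{milios} let the decrease factor vary above a positive bound. Saccani et al.~\cite{saccani} allow $a\ge1$ during a transient, and use square-summability of the command to return to a fixed value below one. Non-monotonic schemes permit temporary increases, but impose a decrease over several steps instead~\cite{wanghu}.

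The closest work is the \textit{Predictive Safety--Stability Filter} (\PSF) of Yan et al.~\cite{yan}. A nominal MPC, the \textit{copilot}, computes a plan. The external controller, the \textit{pilot}, may leave that plan if it can be rejoined after $M$ steps at an extra cost of at most $a$ times the current stage cost. Theorems~1 and~2 of~\cite{yan} give safety for all $a\ge0$, and asymptotic stability from time $K_s$ if $\sup_{k\ge K_s}a(k)<1$. For $a\ge1$ only safety is certified. To our knowledge, no stability result is available for these filters when $a$ remains at or above one.

This paper extends the guarantee past that value. The reason is the rejoining constraint, which stops the pilot from altering the far end of the plan. The cost stored there can be replenished only through re-optimisation by the copilot, and re-optimisation lowers the total cost. Moreover, this stored cost cannot be small unless the state is small. Adding it to the MPC value gives a Lyapunov function $W$ with
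\[
W(k+1)-W(k)\le-\bigl(1+\delta-a(k)\bigr)\,\ell(x(k),u(k)),\qquad \delta>0 .
\]
Theorem~\ref{thm:main} proves this on the whole feasible set, with state and input constraints allowed to be active. Beyond the hypotheses of~\cite{yan}, it needs quadratic costs, nondegenerate Lipschitz dynamics, and either a regular nominal problem or a small hysteresis. The general formula for $\delta$ is conservative, so Theorem~\ref{thm:linear} gives a matching upper bound and exact thresholds for classes of linear systems. In a double-integrator example the exact local threshold is $3.9696$. Some additional hypothesis is unavoidable. Theorem~\ref{thm:schedule} keeps only the assumptions of~\cite{yan} and replaces its scheduling condition by weaker ones that are necessary and sufficient for a guarantee over all plants. The analysis is nominal: unlike~\cite{didier}, we do not treat disturbances.

Section~2 fixes the setting. Section~3 recalls the filter and states the results. Section~4 works out three examples, and Section~5 concludes. The propositions are proved in Appendix~A and the theorems in Appendix~B.

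\textit{Notation:} $\I_{i:j}$ is the set of integers from $i$ to $j$. We write $|x|$ for the Euclidean norm, $|x|_P^2:=x^\top Px$, and $[s]_+:=\max\{s,0\}$. A C-set is convex and compact and contains the origin. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. A superscript $+$ marks the value at the next time step.

\section{Preliminaries}

\subsection{System Description}

The plant is
\begin{equation}\label{eq:sys}
x^+=f(x,u),\qquad x\in\X\subset\mathbb R^n,\quad u\in\U\subset\mathbb R^m,
\end{equation}
with $f:\X\times\U\to\mathbb R^n$. At time $k$ the filter receives an arbitrary command $u_{\rm ext}(k)$ and applies a nearest point of a set $\mathbb S(x(k))\subseteq\U$, defined in Section~3.1. A command inside this set passes unchanged. A property therefore holds for every command exactly when it holds for every selection $u(k)\in\mathbb S(x(k))$.

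We call the closed loop \textit{asymptotically stable from time $K_s$} if two conditions hold for trajectories started at $K_s$. The origin is Lyapunov stable, uniformly over commands, and $x(k)\to0$ for every feasible initial state and every command.

\subsection{Nominal MPC and Assumptions}

A \textit{plan} at $x$ is a sequence $\bv=(v_0,\dots,v_{N-1})$, with predicted states $z_0=x$ and $z_{i+1}=f(z_i,v_i)$. It belongs to $\mathcal V_N(x)$ if $(z_i,v_i)\in\X\times\U$ for $i<N$ and $z_N\in\X_f$. Its \textit{tail costs} are
\[
T_j(x,\bv):=\sum_{i=j}^{N-1}\ell(z_i,v_i)+V_f(z_N),\qquad j\in\I_{0:N},
\]
and its total cost is $V_N:=T_0$. The nominal problem is
\[
\mathbb P_N(x):\qquad V_N^*(x):=\min\{V_N(x,\bv)\mid \bv\in\mathcal V_N(x)\}.
\]
Its feasible set is $\mathcal X_N$, and $\bv^*(x)$ denotes a minimiser, with states $z_i^*(x)$. Shorter horizons are treated alike, with $V_0^*:=V_f$ and $\mathcal X_0:=\X_f$. The \textit{gap} of a plan is $G(x,\bv):=V_N(x,\bv)-V_N^*(x)$.

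The first assumption collects the hypotheses of~\cite[Theorems~1 and~2]{yan}.

\begin{assumption}\label{as:basic}
The functions $f$, $\ell\ge0$ and $V_f\ge0$ are continuous and vanish at the origin. The sets $\X$, $\U$ and $\X_f\subseteq\X$ are C-sets, and $0\in\operatorname{int}\X_f$. Each $x\in\X_f$ has an input $u_f(x)\in\U$ with
\begin{equation}\label{eq:terminal}
f(x,u_f(x))\in\X_f,\qquad V_f(f(x,u_f(x)))+\ell(x,u_f(x))\le V_f(x).
\end{equation}
For some $\alpha_1,\alpha_2\in\mathcal K_\infty$, $\ell(x,u)\ge\alpha_1(|x|)$ on $\mathcal X_N\times\U$ and $V_f(x)\le\alpha_2(|x|)$ on $\X_f$.
\end{assumption}

Minimisers exist by compactness. By~\eqref{eq:terminal}, $V_j^*\le V_f$ on $\X_f$. Outside $\X_f$ the costs are bounded and $|x|$ is bounded away from zero. This gives the standard estimate~\cite[Proposition~2.16]{rawlings}
\begin{equation}\label{eq:sandwich}
\alpha_1(|x|)\le V_N^*(x)\le\beta(|x|)\quad\text{on }\mathcal X_N,\qquad\text{for some }\beta\in\mathcal K_\infty .
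\end{equation}

\begin{assumption}\label{as:quad}
The costs are $\ell(x,u)=|x|_Q^2+|u|_R^2$ and $V_f(x)=|x|_P^2$, with $Q,R,P$ positive definite. There are $L>0$ and $\sigma\in(0,1]$ such that, on $\X\times\U$,
\begin{gather}
|f(x,u)-f(x',u')|_Q\le L\bigl(|x-x'|_Q+|u-u'|_R\bigr),\label{eq:lip}\\
|f(x,0)|_Q\ge\sigma|x|_Q,\qquad |f(0,u)|_Q\ge\sigma|u|_R .\label{eq:nondeg}
\end{gather}
\end{assumption}

Under both assumptions, the argument for~\eqref{eq:sandwich} provides $\gamma>1$ with
\begin{equation}\label{eq:gamma}
|x|_Q^2\le V_j^*(x)\le\gamma|x|_Q^2,\qquad x\in\mathcal X_j,\quad j\in\I_{0:N}.
\end{equation}
We call the nominal problem \textit{regular} if the following holds.

\begin{assumption}\label{as:reg}
Either (i) $f$ is linear, or (ii) $f$ is differentiable at the origin, $V_N^*$ is continuous on $\mathcal X_N$, and $\mathbb P_N(x)$ has a unique minimiser for each $x\in\mathcal X_N$.
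\end{assumption}

\begin{remark}
Inequalities~\eqref{eq:nondeg} say that the unforced plant cannot erase its state in one step, and that no input direction is idle. For $f(x,u)=Ax+Bu$ they hold whenever $A$ is nonsingular and $B$ has full column rank. By Gr\"onwall's inequality, the first one holds for every zero-order-hold discretisation of a globally Lipschitz differential equation with an equilibrium at the origin.
\end{remark}

\section{Main Results}

\subsection{The Filter and Its Tail Cost}

We recall the filter of~\cite{yan}. Let $\bv\in\mathcal V_N(x)$ be the copilot's plan, $a\ge0$ and $M\in\I_{1:N}$. A sequence $\bu=(u_0,\dots,u_{M-1})$, with states $x_0=x$ and $x_{i+1}=f(x_i,u_i)$, is \textit{admissible} if $(x_i,u_i)\in\X\times\U$ for $i<M$ and
\begin{subequations}
\begin{align}
\sum_{i=0}^{M-1}\ell(x_i,u_i)-\sum_{i=0}^{M-1}\ell(z_i,v_i)&\le a\,\ell(x,u_0),\label{eq:perf}\\
x_M&=z_M.\label{eq:rejoin}
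\end{align}
\end{subequations}
The filter minimises $|u_{\rm ext}-u_0|^2$ over admissible sequences and applies $u_0$. Thus $\mathbb S(x)$ is the set of their first entries, and it grows with $a$. An admissible sequence defines a \textit{spliced plan} at $x$ and a \textit{shifted plan} at $x^+=f(x,u_0)$:
\[
\hat\bv:=(u_0,\dots,u_{M-1},v_M,\dots,v_{N-1}),\qquad
\tilde\bv:=(\hat v_1,\dots,\hat v_{N-1},u_f(z_N)).
\]
We consider two rules for choosing the copilot's plan.
\begin{itemize}
\item[(O)] \textit{Optimal copilot.} Use a minimiser of $\mathbb P_N(x(k))$ at every step. This is exactly the filter of~\cite{yan}.
\item[(H)] \textit{Copilot with hysteresis $h>0$.} Use a minimiser at $k=0$. Afterwards keep the shifted plan if $V_N(x(k),\tilde\bv)\le(1+h)V_N^*(x(k))$, and otherwise use a minimiser.
\end{itemize}
Hysteresis of this kind was proposed by Tuna et al.~\cite{tuna07} to make MPC robust to measurement noise.

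Three properties drive the analysis. In the first, everything except~\eqref{eq:tail} is the argument of~\cite{yan}.

\begin{proposition}\label{pr:shift}
Let Assumption~\ref{as:basic} hold and $\bv\in\mathcal V_N(x)$. Then an admissible sequence exists. For each admissible sequence, $\tilde\bv\in\mathcal V_N(x^+)$ and
\begin{align}
V_N(x^+,\tilde\bv)&\le V_N(x,\bv)+(a-1)\,\ell(x,u_0),\label{eq:total}\\
T_{j-1}(x^+,\tilde\bv)&\le T_j(x,\bv),\qquad j\in\I_{M:N}.\label{eq:tail}
\end{align}
\end{proposition}

Note that~\eqref{eq:tail} does not involve $a$. The second property says that a nearly optimal plan cannot approach the origin too quickly.

\begin{proposition}\label{pr:slow}
Let Assumptions~\ref{as:basic} and~\ref{as:quad} hold. There is $\theta\in(0,1)$, given explicitly in Appendix~A, such that every $x\in\mathcal X_N$ and $\bv\in\mathcal V_N(x)$ satisfy
\[
|z_j|_Q\ge\theta^j|x|_Q-j\sqrt{G(x,\bv)},\qquad j\in\I_{0:N}.
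\]
\end{proposition}

The third property says that re-optimisation cannot move a plan far without saving cost. For quadratic costs, stack the weighted trajectory as
\[
y(x,\bv):=\bigl(Q^{1/2}z_0,\,R^{1/2}v_0,\,\dots,\,Q^{1/2}z_{N-1},\,R^{1/2}v_{N-1},\,P^{1/2}z_N\bigr).
\]
Then $V_N=|y|^2$, and each $\sqrt{T_j}$ is the norm of a subvector of $y$.

\begin{proposition}\label{pr:steady}
Let Assumptions~\ref{as:basic}--\ref{as:reg} hold. For each $\eta>0$ there is $\mu\in(0,1]$ such that
\[
|y(x,\bv)-y(x,\bv^*(x))|^2\le\eta|x|_Q^2+G(x,\bv)/\mu
\]
for all $x\in\mathcal X_N$ and $\bv\in\mathcal V_N(x)$. If $f$ is linear, the inequality holds with $\eta=0$ and $\mu=1$.
\end{proposition}

\subsection{Theoretical Analysis}

Fix $M\in\I_{1:N}$ and put $\kappa:=1+(1+L^2)/\sigma^2$. For the optimal copilot, define
\begin{equation}\label{eq:deltaO}
\omega:=\inf_{x\in\mathcal X_N\setminus\{0\}}\frac{|z_{M-1}^*(x)|_Q}{|x|_Q},\qquad
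\delta:=\frac{\mu\,\omega^2}{16\gamma^2\kappa}.
\end{equation}
Proposition~\ref{pr:slow} gives $\omega\ge\theta^{M-1}>0$. The constant $\mu$ is that of Proposition~\ref{pr:steady} for $\eta=\omega^2/(8\gamma^2)$, with $\mu=1$ for linear systems. For the copilot with hysteresis, take
\begin{equation}\label{eq:deltaH}
0<h\le\frac{\theta^{2(M-1)}}{4\gamma M^2},\qquad \delta:=\frac{h\,\theta^{2(M-1)}}{8\kappa}.
\end{equation}
In both cases $\delta>0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:basic} and~\ref{as:quad} hold. Use either copilot (O) with Assumption~\ref{as:reg} and~\eqref{eq:deltaO}, or copilot (H) with~\eqref{eq:deltaH}. Then the following hold for every $x(0)\in\mathcal X_N$, every command, and all parameters $a(k)\ge0$ and $M(k)\in\I_{1:M}$.
\begin{enumerate}[label=(\alph*)]
\item Both optimisation problems remain feasible, and $(x(k),u(k))\in\X\times\U$ for all $k$.
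\item There is a function $W$ of the state and the copilot's plan whose closed-loop values satisfy $\frac12V_N^*(x(k))\le W(k)\le2V_N^*(x(k))$ and
\begin{equation}\label{eq:diss}
W(k+1)-W(k)\le-\bigl(1+\delta-a(k)\bigr)\,\ell(x(k),u(k)).
\end{equation}
\item If $a(k)\le\bar a<1+\delta$ for all $k\ge K_s$, then, for all $k\ge K_s$,
\[
|x(k)|_Q^2\le4\gamma\Bigl(1-\frac{1+\delta-\bar a}{2\gamma}\Bigr)^{k-K_s}|x(K_s)|_Q^2,
\qquad
\sum_{i=K_s}^\infty\ell(x(i),u(i))\le\frac{2V_N^*(x(K_s))}{1+\delta-\bar a}.
\]
\end{enumerate}
\end{theorem}

In particular, every constant $a\in[0,1+\delta)$ gives exponential stability on all of $\mathcal X_N$. The rate and cost bounds are uniform over $a\in[0,1]$, whereas those obtained from the decrease of $V_N^*$ degenerate as $a\to1$.

\begin{remark}
Neither inequality in~\eqref{eq:nondeg} can simply be omitted. Take $\X=\X_f=[-1,1]$, $\U=[-1,1]^m$, $\ell=x^2+|u|^2$ and $M=2$.
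\begin{itemize}
\item For $x^+=u$ and $V_f=x^2$, only the first inequality fails. The optimal plan is zero, and $(x,0)$ is admissible at $a=1$. Any state can thus be held forever.
\item For $x^+=x+u^{(1)}$ with an idle second input and $V_f=2x^2$, only the second fails. At the origin, the inputs $(\varepsilon,1),(-\varepsilon,0)$ are admissible if $1+3\varepsilon^2\le a(1+\varepsilon^2)$. The pilot can thus leave the origin for every $a>1$.
\end{itemize}
\end{remark}

For linear systems the limits can be located more precisely. A \textit{loop} is a sequence $\bd=(d_0,\dots,d_{M-1})$ that steers $x^+=Ax+Bu$ from the origin back to the origin in $M$ steps, ignoring the constraints. Let $E(\bd)$ be the sum of its $M$ stage costs, and define
\begin{equation}\label{eq:aloop}
a_{\rm loop}:=\min\{E(\bd)\mid \bd\text{ is a loop},\ |d_0|_R=1\}.
\end{equation}
This number does not depend on the constraint sets. A loop with $d_0\ne0$ exists whenever $M>n$, by the Cayley--Hamilton theorem. If none exists, \eqref{eq:rejoin} leaves the pilot no freedom.

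\begin{theorem}\label{thm:linear}
Let $f(x,u)=Ax+Bu$ satisfy Assumptions~\ref{as:basic} and~\ref{as:quad}, with $0\in\operatorname{int}\U$. Use copilot (O) and a constant horizon $M$ for which a loop with $d_0\ne0$ exists.
\begin{enumerate}[label=(\alph*)]
\item \textup{(Order of the margin.)} Suppose that $B$ is invertible and $B^{-1}(x'-Ax)\in\U$ for all $x,x'\in\X$. Let $a^*$ be the supremum of the constants $a$ that give asymptotic stability. There are $c_1,c_2>0$, independent of $M$ and $N$, such that
\[
c_1\omega^2\le a^*-1\le c_2\omega^2 .
\]
\item \textup{(Exact local threshold.)} Suppose that $m=1$ and that $P$ solves the algebraic Riccati equation for $(A,B,Q,R)$. Put
\[
a_{\rm loc}:=\frac{R}{R+B^\top PB}\,a_{\rm loop}.
\]
For constant $a<a_{\rm loc}$ the origin is locally exponentially stable, uniformly over commands. For constant $a\ge a_{\rm loc}$ and every sufficiently small $x(0)$, some command keeps $|x(k)|_P$ constant.
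\item \textup{(Exact threshold for recurrent exploration.)} For each $\bar a\in[0,a_{\rm loop})$ there is $\nu>0$ with the following property. Suppose that $a(k)\le\bar a$ for all $k$ and that, for some $n_0$, every $t$ consecutive instants include at most $n_0+\nu t$ with $a(k)>1$. Then the origin is exponentially stable on $\mathcal X_N$, uniformly over commands. Conversely, if $a(k)\ge a_{\rm loop}$ infinitely often, then from every $x(0)\in\mathcal X_N$ some command prevents convergence.
\end{enumerate}
\end{theorem}

\begin{remark}
For $a<1$, stability holds whatever the filter horizon. Above one, the horizon matters. In the setting of part~(a), $\gamma$ can be chosen independently of $M$ and $N$, and~\eqref{eq:contract} below gives $\omega^2\le\gamma(1-1/\gamma)^{M-1}$. The exponential decay of the guaranteed margin with $M$ is therefore unavoidable in general. Part~(c) permits exploration for a positive fraction of all time, in place of the single finite exploration phase of~\cite{yan}.
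\end{remark}

We now drop Assumptions~\ref{as:quad} and~\ref{as:reg}. Given a schedule $a(k)\ge0$, $M(k)\in\I_{1:N}$, put $\hat a(k):=a(k)$ if $M(k)\ge2$ and $\hat a(k):=0$ if $M(k)=1$. Let $p(k):=[\hat a(k)-1]_+$ and $q(k):=[1-\hat a(k)]_+$, and define
\begin{equation}\label{eq:e}
e(0)=1,\qquad e(k+1)=\bigl(1-\tfrac12q(k)\bigr)e(k)+p(k).
\end{equation}

\begin{theorem}\label{thm:schedule}
Fix $N$ and a schedule, and use copilot (O).
\begin{enumerate}[label=(\alph*)]
\item One has $x(k)\to0$ for every plant and MPC design satisfying Assumption~\ref{as:basic}, every $x(0)\in\mathcal X_N$ and every command if and only if $e(k)\to0$.
\item The closed loop is asymptotically stable from time $K_s$ for every such plant and design if and only if $p(k)=0$ for all $k\ge K_s$ and $\sum_kq(k)=\infty$.
\end{enumerate}
The constraints hold for every schedule. One fixed linear--quadratic design witnesses necessity in both parts.
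\end{theorem}

\begin{remark}
Theorem~\ref{thm:schedule} contains~\cite[Theorems~1 and~2]{yan}. With $M(k)\ge2$, part~(b) also admits $a(k)=1-1/(k+1)$. Part~(a) even admits the schedule with $a(k)=0$ at perfect squares and $a(k)=1+1/k$ elsewhere, which exceeds one on a set of density one. Indeed, $e$ halves at each square and gains at most $2/j$ between $j^2$ and $(j+1)^2$. Conditions of the form $e(k)\to0$ are familiar from stochastic approximation as weighted-average versions of the Kushner--Clark condition~\cite{wck}. What is added here is that this condition is exact for the filter.
\end{remark}

\section{Case Studies}

All quantities in this section are computed in closed form.

\subsection{Case Study 1: Recurrent Exploration}

The first example of~\cite{yan} has $A=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, $B=R=I_2$, $Q=10I_2$, box constraints and $M=2$. Theorem~\ref{thm:main} applies to it without modification. Its loops are $(d,-Ad)$, with cost $11|d|^2+|Ad|^2$. Hence
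\[
a_{\rm loop}=11+\tfrac12(3-\sqrt5)\approx11.38 .
\]
Exploration at any fixed lower level may recur periodically, with a sufficiently long period and $a=1$ in between, while the origin remains exponentially stable. At level $a_{\rm loop}$, no spacing of infinitely many exploration steps guarantees convergence.

\subsection{Case Study 2: A Threshold Close to Four}

Consider the double integrator with $N\ge M=3$ and
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad
Q=\begin{bmatrix}1&0\\0&40\end{bmatrix},\quad R=400,\quad P=\begin{bmatrix}10&25\\25&225\end{bmatrix}.
\]
Substitution shows that $P$ solves the Riccati equation, with $R+B^\top PB=625$. Let $\X$ and $\U$ be C-sets that are neighbourhoods of the origin, and let $\X_f$ be a small sublevel set of $|x|_P$. The loops are the multiples of $(1,-2,1)$, which visits $(0,1)$ and $(1,-1)$ at cost $2400+40+41=2481$. By Theorem~\ref{thm:linear}(b), the origin is locally asymptotically stable for every command exactly when
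\[
a<2481/625=3.9696 .
\]
The rejoining constraint is responsible for this range. A filter requiring only $V_N^*(x^+)\le V_N^*(x)-(1-a)\ell(x,u)$ would let the pilot rest at any feasible state $(\xi,0)$ as soon as $a=1$.

\subsection{Case Study 3: Stability While the Value Function Rises}

Let $A=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, $B=Q=I_2$, $R=P=2I_2$ and $N=M=2$, with
\[
\X=[-1,9]\times[-9,9],\qquad \U=[-18,18]^2,\qquad \X_f=[-1,1]^2 .
\]
Assumptions~\ref{as:basic}--\ref{as:reg} hold with $u_f(x)=-Ax/2$. From $x=(9,0)$ the optimal plan visits $(0,4)$ and $(-1,0)$, and $V_N^*(x)=167$. From $(0,s)$ with $s\in[2,9]$ it visits $(-1,0)$ and $(0,-\frac12)$, and $V_N^*(0,s)=3s^2-4s+4$.

The path $(9,0)\to(0,s)\to(-1,0)$ satisfies~\eqref{eq:rejoin}. For this path~\eqref{eq:perf} reads
\[
V_N^*(0,s)-167\le(a-1)\,\ell(x,u_0),\qquad\text{where }\ell(x,u_0)\ge81 .
\]
Since $V_N^*(0,8)=164$ and $V_N^*(0,9)=211$, for every $a>1$ some admissible input strictly increases $V_N^*$. Nevertheless, Theorem~\ref{thm:main} gives exponential stability for $1<a<1+\delta$. No sharper one-step decrease estimate for $V_N^*$ could yield this conclusion.

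\section{Conclusions}

Requiring the pilot to rejoin the copilot's plan is itself a stabilising mechanism. For nondegenerate Lipschitz plants with quadratic costs, and with a regular nominal problem or a small hysteresis, it extends the certified range of \PSF{} from $a<1$ to $a<1+\delta$ on the same feasible set. For the linear classes of Theorem~\ref{thm:linear}, the order of the margin and two thresholds are determined exactly. Under the original assumptions alone, Theorem~\ref{thm:schedule} identifies all schedules that work for every plant. The exact constant threshold of a general constrained plant, and the effect of disturbances when $a\ge1$, are not resolved here.

\section*{Appendix}
\appendix

\section{Proofs of the Propositions}

\textbf{Proof of Proposition~\ref{pr:shift}.}
The sequence $(v_0,\dots,v_{M-1})$ is admissible. For any admissible $\bu$, \eqref{eq:rejoin} shows that $\hat\bv$ and $\bv$ have the same states and inputs from index $M$ onwards. Hence $\hat\bv\in\mathcal V_N(x)$ and $T_j(x,\hat\bv)=T_j(x,\bv)$ for $j\ge M$. Moreover, \eqref{eq:perf} is equivalent to
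\begin{equation}\label{eq:perf2}
V_N(x,\hat\bv)-V_N(x,\bv)\le a\,\ell(x,u_0).
\end{equation}
By~\eqref{eq:terminal}, $\tilde\bv\in\mathcal V_N(x^+)$ and $T_{j-1}(x^+,\tilde\bv)\le T_j(x,\hat\bv)$ for $j\in\I_{1:N}$. Taking $j\ge M$ gives~\eqref{eq:tail}. Taking $j=1$ and using $T_1(x,\hat\bv)=V_N(x,\hat\bv)-\ell(x,u_0)$ gives~\eqref{eq:total}. \QEDA

\medskip\noindent
\textbf{Proof of Proposition~\ref{pr:slow}.}
Choose $r,\bar u>0$ such that $\{x:|x|_Q\le2r\}\subseteq\X_f$ and $|u|_R\le\bar u$ on $\U$. Set
\[
s:=\min\Bigl\{1,\frac1{4\gamma L^2},\frac r{L\bar u}\Bigr\},\qquad
b:=\max\Bigl\{2\sqrt{\gamma/s},\frac{\bar u}r\Bigr\},\qquad
\theta:=\frac\sigma{1+Lb}.
\]
Write $G=G(x,\bv)$. We first show that
\begin{equation}\label{eq:inputbound}
|v_j|_R\le b\bigl(|z_{j+1}|_Q+\sqrt G\bigr),\qquad j\in\I_{0:N-1}.
\end{equation}
This is immediate if $|z_{j+1}|_Q>r$. Otherwise consider the input $(1-s)v_j$, which lies in $\U$ by convexity. Its successor $z':=f(z_j,(1-s)v_j)$ satisfies
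\[
|z'|_Q\le|z_{j+1}|_Q+sL|v_j|_R\le2r,
\]
so $z'\in\X_f$. Form the plan that follows $\bv$ for $j$ steps, applies $(1-s)v_j$, and then uses $u_f$. It is feasible, and its cost from $z'$ onwards is at most $V_f(z')\le\gamma|z'|_Q^2$. Since $1-(1-s)^2\ge s$,
\[
V_N^*(x)\le V_N(x,\bv)-s|v_j|_R^2+\gamma|z'|_Q^2 .
\]
Consequently,
\[
\sqrt s\,|v_j|_R\le\sqrt G+\sqrt\gamma\,|z_{j+1}|_Q+\sqrt\gamma\,sL|v_j|_R .
\]
As $\sqrt\gamma\,sL\le\sqrt s/2$ and $\gamma>1$, this proves~\eqref{eq:inputbound}.

Now~\eqref{eq:lip} and~\eqref{eq:nondeg} give
\[
\sigma|z_j|_Q\le|f(z_j,0)|_Q\le|z_{j+1}|_Q+L|v_j|_R\le(1+Lb)\bigl(|z_{j+1}|_Q+\sqrt G\bigr).
\]
Thus $|z_{j+1}|_Q\ge\theta|z_j|_Q-\sqrt G$. The claim follows by induction, because $\theta<1$. \QEDA

\medskip\noindent
\textbf{Proof of Proposition~\ref{pr:steady}.}
Write $y=y(x,\bv)$ and $y^*=y(x,\bv^*(x))$. If $f$ is linear, $y^*$ is the point of least norm in the convex set $y(x,\mathcal V_N(x))$. Therefore $\langle y^*,y-y^*\rangle\ge0$ and
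\begin{equation}\label{eq:vi}
G(x,\bv)=|y-y^*|^2+2\langle y^*,y-y^*\rangle\ge|y-y^*|^2 .
\end{equation}

In case (ii), suppose that the claim fails for some $\eta>0$. For each integer $i\ge3$ there is then a feasible pair $(x^i,\bv^i)$, with gap $G_i$ and stacked vectors $y^i$ and $y^{*i}$, such that
\begin{equation}\label{eq:contra}
D_i:=|y^i-y^{*i}|^2>\eta|x^i|_Q^2+iG_i .
\end{equation}
Also $D_i\le2|y^i|^2+2|y^{*i}|^2\le4\gamma|x^i|_Q^2+2G_i$, so $(i-2)G_i<4\gamma|x^i|_Q^2$. Hence $x^i\ne0$ and $G_i/|x^i|^2\to0$. In particular, $G_i\to0$.

The set of feasible pairs is compact, so we may pass to a subsequence along which $x^i$, $\bv^i$ and $\bv^*(x^i)$ converge. By continuity of $V_N^*$, both limiting plans are optimal at the limiting state. By uniqueness they coincide. Thus $D_i\to0$, and~\eqref{eq:contra} gives $x^i\to0$.

Both plans have cost $O(|x^i|^2)$, and hence inputs of size $O(|x^i|)$. Their midpoint $\mathbf w^i$ has entries in $\U$. For large $i$, induction with~\eqref{eq:lip} shows that its states are $O(|x^i|)$ and lie in $\X_f$. So $\mathbf w^i\in\mathcal V_N(x^i)$.

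Since $f$ is differentiable at the origin, $y(x,\bv)$ equals a linear function of $(x,\bv)$ up to an error $o(|x|+|\bv|)$. Therefore $y(x^i,\mathbf w^i)=\frac12(y^i+y^{*i})+o(|x^i|)$. The parallelogram identity and~\eqref{eq:contra} yield
\[
V_N(x^i,\mathbf w^i)-V_N^*(x^i)=\tfrac12G_i-\tfrac14D_i+o(|x^i|^2)\le-\tfrac\eta4|x^i|_Q^2+o(|x^i|^2).
\]
The right-hand side is negative for large $i$, which contradicts optimality. \QEDA

\section{Proofs of the Theorems}

\textbf{Proof of Theorem~\ref{thm:main}.}
Part~(a) follows from Proposition~\ref{pr:shift} by induction.

For part~(b), fix a time step. Let $\bv$ be the copilot's plan, and abbreviate
\[
\ell=\ell(x,u),\qquad J=V_N(x,\bv),\qquad T=T_{M-1}(x,\bv),\qquad \tilde J=V_N(x^+,\tilde\bv).
\]
Since $M(k)\le M$, Proposition~\ref{pr:shift} gives
\begin{equation}\label{eq:two}
\tilde J\le J+(a-1)\ell,\qquad T_{M-1}(x^+,\tilde\bv)\le T_M(x,\bv).
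\end{equation}
Put $\lambda:=\mu/(2\gamma)$ for copilot (O) and $\lambda:=h$ for copilot (H). We show in both cases that
\begin{equation}\label{eq:key}
J^++\lambda T^+\le\tilde J+\lambda T-2\kappa\delta|x|_Q^2 .
\end{equation}

\textit{Copilot (O).} Let $\rho:=\sqrt{1-1/\gamma}$, so that $1-\rho\ge1/(2\gamma)$. The principle of optimality and~\eqref{eq:gamma} give $T_j(x,\bv)=V_{N-j}^*(z_j)\le\gamma|z_j|_Q^2$. We obtain the familiar contraction of optimal tails (cf.~\cite{tuna06}):
\begin{equation}\label{eq:contract}
T_{j+1}(x,\bv)\le T_j(x,\bv)-|z_j|_Q^2\le\rho^2\,T_j(x,\bv),\qquad j\in\I_{0:N-1}.
\end{equation}
Let $G:=\tilde J-J^+$ be the gap of the shifted plan, and let $D:=|y(x^+,\tilde\bv)-y(x^+,\bv^*(x^+))|^2$. The triangle inequality, \eqref{eq:two} and~\eqref{eq:contract} give $\sqrt{T^+}\le\rho\sqrt T+\sqrt D$. By convexity of the square,
\[
T^+\le\rho T+\frac D{1-\rho}.
\]
The definition of $\omega$ gives $T\ge\omega^2|x|_Q^2$ and $T^+\ge\omega^2|x^+|_Q^2$. So Proposition~\ref{pr:steady} implies
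\[
D\le\frac{\omega^2|x^+|_Q^2}{8\gamma^2}+\frac G\mu\le\frac{(1-\rho)^2}2\,T^++\frac G\mu .
\]
Combining the last two displays gives $\frac{1+\rho}2T^+\le\rho T+G/(\mu(1-\rho))$. Multiply by $\mu(1-\rho)$ and use $\lambda=\mu(1-\rho^2)/2$:
\[
\lambda T^+\le\lambda T-\frac{\mu(1-\rho)^2}2\,T+G\le\lambda T-\frac{\mu\omega^2}{8\gamma^2}|x|_Q^2+G .
\]
By~\eqref{eq:deltaO} and the definition of $G$, this is~\eqref{eq:key}.

\textit{Copilot (H).} The plan in use always has gap at most $hV_N^*(x)\le h\gamma|x|_Q^2$. Proposition~\ref{pr:slow} and~\eqref{eq:deltaH} give $|z_{M-1}|_Q\ge\frac12\theta^{M-1}|x|_Q$. Hence
\[
hT_M(x,\bv)\le hT-h|z_{M-1}|_Q^2\le hT-2\kappa\delta|x|_Q^2 .
\]
If the shifted plan is kept at $x^+$, then $J^++hT^+\le\tilde J+hT_M(x,\bv)$ by~\eqref{eq:two}. If it is replaced, then $J^++hT^+\le(1+h)V_N^*(x^+)<\tilde J$, so the same inequality holds. This proves~\eqref{eq:key}.

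\textit{The Lyapunov function.} By~\eqref{eq:lip} and~\eqref{eq:nondeg},
\[
\sigma|u|_R\le|f(0,u)|_Q\le|x^+|_Q+L|x|_Q .
\]
The Cauchy--Schwarz inequality then gives $\ell\le\kappa(|x|_Q^2+|x^+|_Q^2)$. Define
\[
W:=J+\lambda T-\kappa\delta|x|_Q^2 .
\]
From~\eqref{eq:two} and~\eqref{eq:key},
\[
W^+-W\le(a-1)\ell-\kappa\delta\bigl(|x|_Q^2+|x^+|_Q^2\bigr)\le(a-1-\delta)\ell,
\]
which is~\eqref{eq:diss}.

Under (O), $\omega^2|x|_Q^2\le T\le V_N^*(x)\le\gamma|x|_Q^2$ implies $\omega^2\le\gamma$. Under (H), $h\le\frac14$. In both cases $\kappa\delta\le\frac1{16}$, so $W\ge\frac12V_N^*$. Also $W\le(1+\lambda)J$, which is at most $\frac32V_N^*$ under (O) and at most $(1+h)^2V_N^*\le2V_N^*$ under (H). This proves~(b).

For~(c), insert $\ell\ge|x|_Q^2\ge W/(2\gamma)$ into~\eqref{eq:diss}, iterate, and use $|x|_Q^2\le2W\le4\gamma|x|_Q^2$. Summing~\eqref{eq:diss} gives the cost bound. \QEDA

\medskip\noindent
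\textbf{Proof of Theorem~\ref{thm:linear}.}
Since $0\in\operatorname{int}\U$, the bound $|Bu|_Q\ge\sigma|u|_R$ holds for all $u$. Hence $B$ is injective, and the existence of a loop with $d_0\ne0$ forces $M\ge2$. The map $y$ is linear, and we regard it as defined for all $(x,\bv)$. Padding loops with zeros to length $N$, we have $E(\bd)=|y(0,\bd)|^2$. This is a positive definite quadratic form, so the minimum in~\eqref{eq:aloop} is attained. Constraint~\eqref{eq:rejoin} says exactly that $\hat\bv=\bv^*(x)+\bd$ for a loop $\bd$.

\textit{Part (a).} Every $x\in\X$ can be sent to the origin in one step. Thus $V_j^*(x)\le|x|_Q^2+|B^{-1}Ax|_R^2$ for all $j\ge1$. So $\gamma$, and with it the constant $b$ in~\eqref{eq:inputbound}, can be chosen independently of $M$ and $N$. Theorem~\ref{thm:main} gives the lower bound with $c_1=1/(16\gamma^2\kappa)$.

For the upper bound, let $(z_i,v_i)$ be the optimal plan at $x$. Consider the path that waits for one step and catches up at the end:
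\[
x_0=x,\qquad x_i=z_{i-1}\quad(i\in\I_{1:M-1}),\qquad x_M=z_M .
\]
Its inputs lie in $\U$ by hypothesis. They satisfy $u_i=v_{i-1}$ for $1\le i\le M-2$, and
\[
u_{M-1}=v_{M-2}+B^{-1}(z_M-z_{M-1}).
\]
The left-hand side of~\eqref{eq:perf} is therefore at most $\ell(x,u_0)+|u_{M-1}|_R^2$.

By~\eqref{eq:inputbound}, $|v_{M-2}|_R\le b|z_{M-1}|_Q$. By~\eqref{eq:gamma}, $|z_M|_Q^2\le T_M\le T_{M-1}\le\gamma|z_{M-1}|_Q^2$. Hence
\[
|u_{M-1}|_R^2\le c_2|z_{M-1}|_Q^2,\qquad c_2:=\bigl(b+2\sqrt\gamma/\sigma\bigr)^2 .
\]
If $a>1+c_2\omega^2$, some $x\ne0$ satisfies $c_2|z_{M-1}|_Q^2\le(a-1)|x|_Q^2\le(a-1)\ell(x,u_0)$. The path is then admissible and $x^+=x$, so the pilot can hold this state forever.

\textit{Part (b).} Put $H:=R+B^\top PB$ and $K:=H^{-1}B^\top PA$. The Riccati equation is equivalent to the identity
\begin{equation}\label{eq:ric}
|Ax+Bu|_P^2-|x|_P^2=H(u+Kx)^2-\ell(x,u).
\end{equation}
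Choose $c>0$ so that $\Omega:=\{x:|x|_P\le c\}$ satisfies $\Omega\subseteq\X_f$ and $-K\Omega\subseteq\U$. For $x\in\Omega$, the plan generated by $u=-Kx$ stays in $\Omega$. By~\eqref{eq:ric} it minimises $V_N(x,\cdot)$ even without constraints, so it equals $\bv^*(x)$. Hence $y(x,\bv^*(x))$ is orthogonal to every $y(0,\bd)$, and~\eqref{eq:perf2} becomes
\[
E(\bd)\le a\,\ell(x,u),\qquad d_0=u+Kx .
\]
Since $E(\bd)\ge a_{\rm loop}Rd_0^2=a_{\rm loc}Hd_0^2$, identity~\eqref{eq:ric} gives
\[
|x^+|_P^2-|x|_P^2\le-(1-a/a_{\rm loc})\,\ell(x,u).
\]
For $a<a_{\rm loc}$, the set $\Omega$ is thus invariant and the origin is exponentially stable on it.

Now let $a\ge a_{\rm loc}$. As $|(A-BK)x|_P\le|x|_P$ and $B\ne0$, there is $t\in\mathbb R$ with $|(A-BK)x+Bt|_P=|x|_P$. It satisfies $|t|\,|B|_P\le2|x|_P$. Scale a minimiser of~\eqref{eq:aloop} so that $d_0=t$, and let $u=-Kx+t$. By~\eqref{eq:ric},
\[
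E(\bd)=a_{\rm loc}Ht^2=a_{\rm loc}\,\ell(x,u)\le a\,\ell(x,u).
\]
All states and inputs of $\bv^*(x)+\bd$ are bounded by a constant times $|x|_P$. So $u\in\mathbb S(x)$ whenever $|x|_P$ is below a fixed positive bound. Since $|x^+|_P=|x|_P$, the construction can be repeated forever.

\textit{Part (c).} By~\eqref{eq:perf2} and~\eqref{eq:vi}, every admissible sequence satisfies
\[
a_{\rm loop}|d_0|_R^2\le E(\bd)\le G(x,\hat\bv)\le\bar a\,\ell(x,u).
\]
The triangle inequality gives $\sqrt{\ell(x,u)}\le\sqrt{\ell(x,v_0^*)}+|d_0|_R$. Together these imply
\[
\ell(x,u)\le C\,V_N^*(x),\qquad C:=\bigl(1-\sqrt{\bar a/a_{\rm loop}}\bigr)^{-2}.
\]
By~\eqref{eq:diss}, $W^+\le\Lambda W$ at every step, with $\Lambda:=1+2\bar aC$. When $a(k)\le1$, also $W^+\le\tau W$, with $\tau:=1-\delta/(2\gamma)\in(0,1)$. Hence
\[
W(k+t)\le\tau^t(\Lambda/\tau)^{n_0+\nu t}\,W(k).
\]
Any $\nu>0$ with $\tau(\Lambda/\tau)^\nu<1$ gives exponential stability. This last step is the usual average dwell-time count~\cite{hespanha}.

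For the converse, recall that $|y(x,\bv^*(x))|^2\le\gamma|x|_Q^2$ and that $\X_f$ and $\U$ are neighbourhoods of the origin. So we can fix a small nonzero multiple $\bd$ of a minimiser of~\eqref{eq:aloop}, and a neighbourhood $\mathcal B$ of the origin, such that both plans $\bv^*(x)\pm\bd$ are feasible for all $x\in\mathcal B$. The inner product in~\eqref{eq:vi} is non-negative for both signs, so it vanishes. Both plans therefore have gap $E(\bd)=a_{\rm loop}|d_0|_R^2$.

For one of the signs, $|v_0^*\pm d_0|_R\ge|d_0|_R$. By~\eqref{eq:perf2}, that input belongs to $\mathbb S(x)$ whenever $a\ge a_{\rm loop}$. Let the pilot request it whenever $x(k)\in\mathcal B$ and $a(k)\ge a_{\rm loop}$. If $x(k)\to0$, then $x(k+1)=z_1^*(x(k))\pm Bd_0$ infinitely often. This is impossible, because $z_1^*(x(k))\to0$ and $Bd_0\ne0$. \QEDA

\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:schedule}.}
Constraint satisfaction follows from Proposition~\ref{pr:shift}. Write $V(k)=V_N^*(x(k))$ and note that $q(k)\in[0,1]$. We use an elementary fact twice.
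\begin{itemize}
\item[(F)] Suppose that $c\in(0,1]$, $\sum_kq(k)=\infty$, $g(k)\to0$, and $\Delta^+\le(1-cq)\Delta+qg$ for all large $k$. Then $\limsup_k\Delta(k)\le0$.
\end{itemize}
Indeed, for any $\varepsilon>0$ we eventually have $g\le c\varepsilon$, and then $\Delta^+-\varepsilon\le(1-cq)(\Delta-\varepsilon)$. The products of the factors $1-cq(k)$ tend to zero from any starting time.

\textit{Sufficiency in (a).} Let $\bar\ell$ and $\bar V>0$ be upper bounds for $\ell$ on $\X\times\U$ and for $V_N^*$ on $\mathcal X_N$. We have
\begin{equation}\label{eq:sched}
V^+\le V-q\,\alpha_1(|x|)+p\,\bar\ell .
\end{equation}
For $M(k)\ge2$ this follows from~\eqref{eq:total}. For $M(k)=1$ the successor is $z_1^*(x)$, so~\eqref{eq:total} may be applied with $u_0=v_0^*$ and $a=0$.

Suppose that $e(k)\to0$. Since $e(k)\ge\prod_{i<k}(1-q(i)/2)$, we have $\sum_kq(k)=\infty$. Fix $\varepsilon>0$ and put $c:=\min\{1,\alpha_1(\beta^{-1}(\varepsilon))/\bar V\}$. By~\eqref{eq:sandwich}, $\alpha_1(|x|)\ge c(V_N^*(x)-\varepsilon)$ on $\mathcal X_N$. For $\Delta:=V-\varepsilon-\bar\ell e$, relations~\eqref{eq:e} and~\eqref{eq:sched} give
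\[
\Delta^+\le(1-cq)\Delta+q\,\bar\ell\,(\tfrac12-c)\,e .
\]
By (F), $\limsup_kV(k)\le\varepsilon$. As $\varepsilon$ is arbitrary, $x(k)\to0$.

\textit{Necessity in (a).} Take $x=(\xi,\zeta)$, $u=(u^{(1)},u^{(2)})$, $\X=\X_f=\U=[-1,1]^2$, and
\[
\xi^+=\xi/2,\qquad \zeta^+=u^{(1)},\qquad \ell=w+|u|^2,\qquad V_f=|x|^2,
\]
where $w:=\frac34\xi^2+\zeta^2$. Then
\[
\ell(x,u)+V_f(x^+)-V_f(x)=2(u^{(1)})^2+(u^{(2)})^2 .
\]
So Assumption~\ref{as:basic} holds with $u_f=0$, the optimal plan is zero, and $V_N^*(x)=|x|^2$. For $M\ge2$ and $u\in\U$, the sequence $(u,0,\dots,0)$ satisfies~\eqref{eq:rejoin}. It is admissible exactly when
\[
(2-a)(u^{(1)})^2\le a\,w+(a-1)(u^{(2)})^2 .
\]
Let the pilot request
\begin{equation}\label{eq:adversary}
(u^{(1)})^2=\min\Bigl\{1,\frac{1-q}{1+q}\,w+p\Bigr\},\qquad
u^{(2)}=\begin{cases}1,&p>0,\\0,&p=0.\end{cases}
\end{equation}
This input always passes the filter. If $M(k)=1$, it is zero. If $M(k)\ge2$ and $a\le1$, use $(1-q)/(1+q)=a/(2-a)$. If $M(k)\ge2$ and $a>1$, use
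\[
(2-a)(u^{(1)})^2\le(u^{(1)})^2\le w+p\le aw+a-1 .
\]

Start from $x(0)=(1,0)$, so that $V(k)\ge4^{-k}>0$, and suppose that $x(k)\to0$. Then $u^{(1)}(k)\to0$, so the minimum in~\eqref{eq:adversary} is eventually attained by its second argument. Using $V=\xi^2/4+w$ and $(1-q)/(1+q)\ge1-2q$, we obtain, for all large $k$,
\[
V^+=\frac{\xi^2}4+\frac{1-q}{1+q}\,w+p\ge(1-2q)V+p .
\]
If $\sum_kq(k)$ were finite, the products of the factors $1-2q(k)$ from a sufficiently late time would be bounded away from zero. This contradicts $V(k)\to0$, so $\sum_kq(k)=\infty$. Finally, $\Delta:=e-V$ satisfies
\[
\Delta^+\le(1-\tfrac12q)\Delta+\tfrac32\,q\,V
\]
for all large $k$. Since $V(k)\to0$ and $e(k)\ge0$, fact (F) gives $e(k)\to0$.

\textit{Part (b).} Under the stated conditions, \eqref{eq:sched} makes $V$ nonincreasing after $K_s$. Together with~\eqref{eq:sandwich}, this gives Lyapunov stability. Convergence follows from part~(a), applied to the schedule restarted at $K_s$.

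Conversely, convergence for the plant above forces $\sum_kq(k)=\infty$, by the same argument started at $K_s$. If $p(k)>0$ for some $k\ge K_s$, then command~\eqref{eq:adversary} produces $\zeta(k+1)\ne0$ from $x(K_s)=0$. This violates Lyapunov stability. \QEDA

\end{document}
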